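# IN CONVEX GAUSSIAN AND BOUNDED-DENSITY MODELS, SOME ADVICE IS QUADRATICALLY EASIER TO CERTIFY THAN TO LEARN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evidence gathered to certify external advice also trains the fallback, so the advice can lose its value before its certificate arrives. One might hope that a good enough fallback always wins this race. We prove that it does not. Take any convex class of Gaussian means, or of densities bounded above and below, with squared loss. Let $D$ be its local entropy at accuracy $r\le1$, and let $\log(1/\alpha)$ be at most a small multiple of $D$. Then there is a finite family of worlds in which correct advice is certified to accuracy of order $r$, at level $\alpha$, from $O(\sqrt{D\log(1/\alpha)}/r^2)$ observations. Every fallback that does not see the advice needs $\Omega(D/r^2)$ observations to learn this family. No symmetry or curvature of the class is assumed. Once $\log(1/\alpha)$ exceeds a multiple of the entropy at a comparable scale, one fallback defeats every certificate. The square root is optimal, convexity cannot be dropped, and the conclusion cannot hold in every world. The separation extends to convex classes of bounded logits when queries can be repeated.

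## 1 INTRODUCTION

Advice that must be certified before use competes with a learner trained on the certification data. Anonymous (2027) formalized this competition. Advice is *certified* once it passes a level-$\alpha$ reliability test, and *actionable* while it still beats the current fallback by a margin. That paper bounds the probability of having both as $\alpha\downarrow0$, and computes the limit for one ridge-logistic learner. It leaves open how fast certification proceeds relative to learning at finite confidence.

A poor fallback leaves plenty of room for advice, so the informative comparison is with the best one. For an unconstrained mean in $\mathbb R^p$ the outcome is classical: testing costs $\sqrt p$ and learning costs $p$. Structure can remove this gap. At the center of an $\ell_1$ ball, testing can cost as much as learning the whole ball. This suggests that in a suitably shaped model, a well-designed fallback might make all certified advice useless. The question of this paper is therefore:

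*Can a fallback learn so quickly that no advice is ever both certified and actionable?*

We answer it for all convex Gaussian and bounded-density models under squared loss. The answer is decided by comparing $\log(1/\alpha)$ with the local entropy $D$ of the model. When $\log(1/\alpha)$ is small relative to $D$, no such fallback exists. Some worlds can be certified at cost $\sqrt{D\log(1/\alpha)}$, although together they cost $D$ to learn, which is the cost of the entire model. Between these two times lies a *certification window*, during which the advice is usable. When $\log(1/\alpha)$ is large relative to $D$, the window closes. The two statements use entropies at scales that differ by a constant factor.

The first statement is the main result. It does not require knowing the optimal testing rate at any particular world. A variational argument selects worlds at which a single concentrated statistic separates the advice from every harmful alternative. These worlds approximately generate the model by averaging, so there are too many of them to learn quickly.

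**Paper organization.** Section 3 defines the race. Section 4 states the window theorem, its two ingredients, and a logistic version. Section 5 locates the confidence at which the window closes. Section 6 checks the rate and the assumptions on three examples. Section 7 discusses what remains open. All proofs are in the appendices.

## 2 CLOSEST RELATED WORK

**Certification under evidence reuse.** The objective comes from Anonymous (2027), who fix the learner and the certificate family. We optimize over both. The c-value of Trippe et al. (2021) measures confidence that one estimate beats another on the same data. Ostrovskii et al. (2020) discriminate between two given models from too few samples to recover them.

**Testing versus estimation.** Local entropy governs estimation (Le Cam, 1973; Birgé, 1983), including over convex Gaussian and density classes (Neykov, 2023a; Shrotriya & Neykov, 2022). Testing rates have been derived class by class (Baraud, 2002; Ingster & Suslina, 2003). Gerber & Polyanskiy (2024) observed that in several classes, testing at accuracy $\epsilon$ costs $\sqrt{n_{\rm est}}/\epsilon$, where $n_{\rm est}$ is the cost of estimation. This holds for orthosymmetric, quadratically convex sets (Neykov, 2023b; Jia & Polyanskiy, 2025), and Jia & Polyanskiy show that it fails for an $\ell_1$ body. Theorem 1 recovers the upper bound for every convex class, on a set of null hypotheses that is as hard to learn as the class. We know of no earlier result of this kind.

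**Local testing rates.** The cost of testing depends on the null. This is understood for multinomials and smooth densities (Valiant & Valiant, 2017; Balakrishnan & Wasserman, 2019), cones (Wei et al., 2019), and ellipsoids (Wei & Wainwright, 2020). Those analyses use the geometry of the particular class.

**Verification and learning with advice.** Goldwasser et al. (2021) and Mutreja & Shafer (2023) give classes for which verifying a hypothesis is quadratically cheaper than learning one. Bhattacharyya et al. (2025) test advice in order to speed up Gaussian learning.

**Borrowed techniques.** Our selection of worlds is modeled on variational principles (Ekeland, 1974; Borwein & Preiss, 1987). We count them by the Maurey–Jones–Barron argument (Pisier, 1981; Jones, 1992; Barron, 1993). Our signed simulation of a large sample is in the spirit of Good & Toulmin (1956). The logistic version uses randomized series truncation (Rhee & Glynn, 2015) and is related to simulating analytic functions of a coin (Nacu & Peres, 2005).

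## 3 CERTIFICATION AGAINST AN ARBITRARY FALLBACK

A world is a point $\theta$ of a set $K$ in a Hilbert space $H$. Observations $Z_1,Z_2,\dots$ are independent with law $P_\theta$, in one of two models.

- **Gaussian model.** Here $H=\mathbb R^p$ or $\ell_2$, and $Z$ is $\theta$ plus independent standard Gaussian noise in each coordinate. Write $u(Z)=\langle u,Z\rangle$ and put $B=1$.
- **Density model.** Here $H=L^2(\nu)$ for a known probability measure $\nu$. Each $\theta\in K$ is a probability density with $1/B\le\theta\le B$, and $u(Z)$ denotes evaluation.

In both models $\mathbb E_\theta u(Z)=\langle u,\theta\rangle$. In infinite dimensions we assume that $K$ is totally bounded. The density model includes binary prediction with a known covariate law and label probabilities bounded away from zero and one. Squared distance is then four times the excess Brier loss.

A *fallback* is any possibly randomized sequence $U_t\in H$, with $U_t$ computed from $Z_1,\dots,Z_t$. It may know $K$ and every design parameter. It does not see the advice $a\in H$, which it could otherwise copy. The gain of the advice is

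$$\Delta_t=\|U_t-\theta\|^2-\|a-\theta\|^2 .$$

A *level-$\alpha$ certificate at radius $\epsilon$* is a possibly randomized stopping time $\tau_C$, which may depend on $a$, such that

$$P_\theta(\tau_C<\infty)\le\alpha\qquad\text{for every }\theta\in K\text{ with }\|\theta-a\|>\epsilon .$$

We call a world $w$ *certifiable by time $n$* if the advice $a=w$ has such a certificate with $P_w(\tau_C\le n)\ge1-\alpha$.

Put $K(x,r)=\{\theta\in K:\|\theta-x\|\le r\}$. The *local entropy* $D(x,r)$ is the logarithm of the largest size of a subset of $K(x,r)$ with pairwise distances above $r/2$. Let $D(r)=\max_{x\in K}D(x,r)$. For convex $K$, shrinking toward $x$ shows that both are nonincreasing in $r$.

Throughout, $\alpha\le1/5$ and $L=\log(1/\alpha)$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $B$. They may change between occurrences.

## 4 LARGE LOCAL ENTROPY FORCES A CERTIFICATION WINDOW

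### 4.1 WORLDS THAT ARE EASY TO CERTIFY AND HARD TO LEARN

**Theorem 1 (Certification window).** *Let $K$ be convex, in either model. Let $x\in K$ and $0<r\le1$, and suppose $D=D(x,r)\ge C$. There is a finite set $W\subset K(x,12r)$, depending only on the model, $x$ and $r$, with two properties.*

*(a) Suppose $0<\epsilon\le r$ and $L\le cD(x,r)\,(\epsilon/r)^4$. Then every $w\in W$ is certifiable at radius $\epsilon$, against all of $K$, by time*

$$\boxed{\;C\,\frac{\sqrt{D\log(1/\alpha)}}{\epsilon^2}\;}$$

*(b) For every fallback and every $t\le cD/r^2$,*

$$\frac1{|W|}\sum_{w\in W}P_w\big(\|U_t-w\|\le r/16\big)\le e^{-cD}.$$

Under the condition in (a), fix any time in the window

$$C\sqrt{DL}/\epsilon^2\;\le\;t\;\le\;cD/r^2 .$$

At that time, correct advice is certified and has gain at least $r^2/256$ with probability at least $1-\alpha-e^{-cD}$, on average over $W$. The same set $W$ works for every fallback.

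The family is as hard as the model, up to a constant factor in accuracy. If $x$ maximizes the local entropy, Lemma 2 below learns all of $K$ to accuracy $8r$ from $CD/r^2$ observations.

The success event is also observable. Take $\epsilon\le r/48$, and deploy certified advice only when $\|U_t-a\|\ge3\epsilon$. In any world with $\|\theta-a\|\le\epsilon$, this condition forces $\Delta_t\ge3\epsilon^2$. Hence in every world, the probability of deploying advice that is unreliable or no better than the fallback is at most $\alpha$. The advice need not be exact either: if $\|a-w\|\le\epsilon/2$, the certificate for $w$ at radius $\epsilon/2$ certifies $a$ at radius $\epsilon$.

As an example, take $K=\{\theta:\sum_i i|\theta_i|\le1\}$, fix $\alpha$, and ignore logarithmic factors. Jia & Polyanskiy (2025) show that estimation costs $r^{-8/3}$ and testing the origin costs $r^{-12/5}$. Here $D(0,r)$ is of order $r^{-2/3}$. The lower bound comes from an inscribed ball, and the upper bound from part (b) and their estimation rate. Theorem 1 thus gives a family that still costs $r^{-8/3}$ to learn but only $r^{-7/3}$ to certify.

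### 4.2 EXPOSURE AND DILUTION

The proof has two steps. The first uses convexity only through the following object.

**Definition 1 (Frame).** Let $x\in K$, $0<r\le1$ and $0<\kappa\le1/2$. A *$\kappa$-frame of size $D$ at $(x,r)$* consists of two finite sets.

1. A set $V\subset K(x,r)$ of $e^D$ points at pairwise distances above $\kappa r$.
2. A set $\mathcal E\subset H$ of at most $e^D$ directions such that
$$\max_{u\in\mathcal E}\langle u,\theta-x\rangle\ge\kappa\|\theta-x\|\qquad\text{whenever }\theta\in K\text{ and }\|\theta-x\|\ge r .$$
Each direction has $\|u\|\le1$ and, in the density model, $\|u\|_\infty\le B/r$.

**Proposition 1 (Exposed worlds).** *Let $K$, convex or not, have a $\kappa$-frame of size $D\ge C$ at $(x,r)$. Put $N=\lceil4BD/r^2\rceil$. There is a finite set $W\subset K(x,6r/\kappa)$, with pairwise distances above $\kappa r/4$ and $\log|W|\ge cD$, for which the following holds. Whenever*

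$$\epsilon_0:=C_1r(L/D)^{1/4}\le r,$$

*each $w\in W$ has a test $\phi\in\{0,1\}$ of $N$ observations with*

$$\mathbb E_w\phi\ge1-\alpha^2,\qquad \mathbb E_\theta\phi\le\alpha^2\quad\text{for all }\theta\in K\text{ with }\|\theta-w\|\ge\epsilon_0 .$$

*The constants $c$, $C$ and $C_1\ge2$ depend only on $B$ and $\kappa$.*

Each $w$ nearly maximizes a strictly convex function minus the expectation of a statistic that detects departure from $x$. Moving away from $w$ raises the convex function above its tangent, so the statistic must rise as well. The rise is of order $\|\theta-w\|^2/r$, while the statistic fluctuates by $r\sqrt{L/D}$. Equating the two gives $\epsilon_0$.

Proposition 1 uses about as many observations as learning, but reaches a much finer radius. The second step exchanges this surplus accuracy for time.

**Lemma 1 (Dilution).** *Let $K$ be convex, $w\in K$ and $0<s\le1$. Let $\phi\in\{0,1\}$ be a test of $N$ observations, where $s^2N\ge16L$. There is a randomized test $\phi'$ of at most $Cs^2N$ observations such that, for every $\theta\in K$ and $\theta_s=w+s(\theta-w)$,*

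$$\mathbb E_\theta\phi'\le4\,\mathbb E_{\theta_s}\phi,\qquad \mathbb E_w(1-\phi')\le4\,\mathbb E_w(1-\phi)+\alpha^5 .$$

For Gaussian data this is a rescaling. For densities, mixing real observations with synthetic ones would cost $sN$ and lose the square root. We reach $s^2N$ by replacing the synthetic sample with a random signed measure.

### 4.3 LOGISTIC REALIZATION

Logistic classes are convex in the logit rather than in the density. The window persists if a query can be repeated.

Let $P_X$ be a known covariate law. Let $\mathcal F$ be a convex, totally bounded subset of $L^2(P_X)$ whose members satisfy $|f|\le b$. In world $f$, a query at $X$ returns an independent label $Y\in\{\pm1\}$ with logit $2f(X)$. Time counts labels, and all distances are taken in $L^2(P_X)$. Put $\ell=1-\tanh^2b$.

**Theorem 2 (Logistic window).** *Fix $f_0\in\mathcal F$ and $0<r\le1$. Let $e^D$ be the largest size of a subset of $\mathcal F(f_0,r)$ with pairwise distances above $\ell r/2$, and suppose $D\ge C$. Under a nonadaptive query policy depending only on $b$ and $P_X$, there is a finite set $W\subset\mathcal F(f_0,Cr)$ satisfying (a) and (b) of Theorem 1. In these statements, this $D$ replaces $D(x,r)$ and $\ell^2r/16$ replaces $r/16$. All constants depend only on $b$.*

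This covers logistic regression with bounded features under any bounded convex constraint on the weights, including Bradley–Terry models. The fallback sees every query and label.

## 5 THE WINDOW CLOSES WHEN CONFIDENCE EXCEEDS ENTROPY

We return to the two models of Section 3. The converse combines a two-point bound with a time-uniform form of the Le Cam–Birgé estimator.

**Lemma 2 (A fast fallback).** *Let $K$ be convex and $\rho>0$. There is a $K$-valued fallback such that, for all $\theta\in K$ and all $n\ge1$ with $y:=n\rho^2/(512B)\ge4D(\rho/8)$,*

$$P_\theta\big(\exists t\ge n:\|U_t-\theta\|\ge\rho\big)\le3e^{-y}.$$

**Theorem 3 (Closure).** *Let $K$ be convex, $\rho>2\epsilon$, and $L\ge C(\epsilon/\rho)^2D(\rho/8)$. For the fallback of Lemma 2, every world, every advice and every level-$\alpha$ certificate at radius $\epsilon$ satisfy*

$$P_\theta\big(\exists t\ge\tau_C:\Delta_t\ge\rho^2\big)\le4\alpha^c .$$

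Define the certified-and-actionable probability against the best fallback by

$$P^\star_\alpha(\epsilon)=\inf_{\text{fallback}}\;\sup_{\theta,\,a,\,\tau_C,\,\tau}P_\theta\big(\tau_C\le\tau<\infty,\ \Delta_\tau\ge9\epsilon^2\big).$$

Here $\tau_C$ ranges over level-$\alpha$ certificates at radius $\epsilon$, and $\tau$ over stopping times.

**Corollary 1 (Critical confidence).** *For every convex $K$ in either model and every $0<\epsilon\le1/48$,*

$$P^\star_\alpha(\epsilon)\ge1-2\alpha\quad\text{if }L\le cD(48\epsilon),\qquad\quad P^\star_\alpha(\epsilon)\le4\alpha^c\quad\text{if }L\ge CD(\epsilon/3).$$

The two thresholds agree up to constants whenever the entropy changes by a bounded factor between these scales, as it does under polynomial growth.

## 6 CHECKS ON THE RATE AND THE ASSUMPTIONS

Three Gaussian examples mark the limits of Theorem 1. The calculations are standard (Ingster & Suslina, 2003).

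**Proposition 2.** *Let $p\ge2$.*

*(i) If $K=\mathbb R^p$, then $D(r)\le p\log5$, and no world is certifiable at radius $\epsilon$ before time $\sqrt{pL/12}/\epsilon^2$.*

*(ii) If $K$ is the $\ell_1$ ball of radius $r$, then $D(0,r)\le16\log(2p)$. The origin is not certifiable at any radius $\epsilon<r$ by time $(\log p)/r^2$.*

*(iii) If $K=\{0,r\}^p$, then $D(r)=\log(p+1)$, and no world is certifiable at any radius $\epsilon<r$ by time $(\log p)/r^2$. Coordinatewise rounding recovers every world with probability at least $1-1/p$ once $t\ge16(\log p)/r^2$.*

Part (i) shows that the rate in Theorem 1 is optimal jointly in $D$, $\alpha$ and $\epsilon$. Part (ii) shows that the worlds must be selected. Part (iii) shows that without convexity, certification and learning can stay within a constant factor in every world, however large the entropy.

## 7 DISCUSSION

In convex Gaussian and bounded-density models, improving the fallback cannot remove the value of certified advice while $\log(1/\alpha)$ is a small fraction of the local entropy. The familiar $\sqrt p$ versus $p$ gap occurs somewhere in every such model, on a family that carries the full difficulty of learning. Advice becomes useless in all worlds only when the confidence requirement alone demands enough data to learn.

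Theorem 1 does not decide whether a particular world is quickly certifiable. Its certificates use exponentially large nets, and its constants are far from practical. When $\epsilon\ll r$, the sufficient conditions for a window and for closure differ by a factor $(\epsilon/r)^2$. Theorem 3 concerns independent sampling rather than chosen queries. We do not know whether Theorem 2 holds without repeated queries.

## AI USE STATEMENT

This paper, including its proofs, was produced by a generative AI system. It has not been refereed or formally verified.

## REFERENCES

Anonymous. More evidence makes advice easier to certify and harder to use. Under review at ICLR, 2027.

S. Balakrishnan and L. Wasserman. Hypothesis testing for densities and high-dimensional multinomials: Sharp local minimax rates. *Annals of Statistics*, 47, 2019.

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8, 2002.

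A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.

A. Bhattacharyya, D. Choo, P. G. John, and T. Gouleakis. Learning multivariate Gaussians with imperfect advice. In *ICML*, 2025.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65, 1983.

J. M. Borwein and D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Transactions of the AMS*, 303, 1987.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47, 1974.

P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*, 70, 2024.

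S. Goldwasser, G. N. Rothblum, J. Shafer, and A. Yehudayoff. Interactive proofs for verifying machine learning. In *ITCS*, 2021.

I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 1956.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Z. Jia and Y. Polyanskiy. Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734, 2025.

L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20, 1992.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 1973.

S. Mutreja and J. Shafer. PAC verification of statistical algorithms. In *COLT*, 2023.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

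M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory*, 69, 2023a.

M. Neykov. Signal detection with quadratically convex orthosymmetric constraints. arXiv preprint, 2023b.

D. M. Ostrovskii, M. Ndaoud, A. Javanmard, and M. Razaviyayn. Near-optimal procedures for model discrimination with non-disclosure properties. arXiv:2012.02901, 2020.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

S. Shrotriya and M. Neykov. Revisiting Le Cam's equation: Exact minimax rates over convex density classes. arXiv preprint, 2022.

B. L. Trippe, S. K. Deshpande, and T. Broderick. Confidently comparing estimates with the c-value. arXiv:2102.09705, 2021.

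G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46, 2017.

Y. Wei and M. J. Wainwright. The local geometry of testing in ellipses: Tight control via localized Kolmogorov widths. *IEEE Transactions on Information Theory*, 66, 2020.

Y. Wei, M. J. Wainwright, and A. Guntuboyina. The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii. *Annals of Statistics*, 47, 2019.

## A PROOF OF THE EXPOSURE PROPOSITION

All sup-norm conditions below apply only in the density model.

### A.1 TWO ELEMENTARY BOUNDS

Let $E$ be an event determined by $t$ observations and independent randomization. For $\theta,\theta'\in K$,

$$P_\theta(E)\le P_{\theta'}(E)^{1/2}\exp\big(Bt\|\theta-\theta'\|^2/2\big). \tag{1}$$

This is Cauchy–Schwarz. The second moment of the one-observation likelihood ratio is $e^{\|\theta-\theta'\|^2}$ in the Gaussian model, and at most $1+B\|\theta-\theta'\|^2$ in the density model.

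If $\|u\|_\infty\le1/2$, then

$$\mathbb E_\theta\exp\big(u(Z)-\langle u,\theta\rangle\big)\le\exp(B\|u\|^2). \tag{2}$$

The Gaussian case is immediate. For densities, use $e^y\le1+y+y^2$ for $|y|\le1$, together with $\mathbb E_\theta u(Z)^2\le B\|u\|^2$.

### A.2 A STATISTIC THAT DETECTS DEPARTURE FROM $x$

Fix the frame, and set

$$R=\frac6\kappa,\qquad \eta=\frac{\kappa^3}{512R^2},\qquad \beta=\frac{Nr}{2B}.$$

Assume $D\ge1/\eta$. Note that $\beta r/2\ge D$. Write $\bar u=N^{-1}\sum_{i\le N}u(Z_i)$, and define

$$F=\frac1\beta\log\Big(1+\sum_{u\in\mathcal E}e^{\beta(\bar u-\langle u,x\rangle-2r)}\Big),\qquad \Phi(\theta)=\mathbb E_\theta F .$$

We claim that

$$\Phi(\theta)\ge\max\{0,\ \kappa\|\theta-x\|-2r\}\ \text{ on }K,\qquad \Phi(\theta)\le r/D\ \text{ on }K(x,r). \tag{3}$$

For the lower bound, $F\ge0$ and $F\ge\bar u-\langle u,x\rangle-2r$ for every $u\in\mathcal E$. Take expectations, and use the frame property when $\|\theta-x\|\ge r$.

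For the upper bound, $\|\beta u/N\|_\infty\le1/2$, so (2) gives

$$\mathbb E_\theta e^{\beta(\bar u-\langle u,\theta\rangle)}\le e^{B\beta^2/N}=e^{\beta r/2}.$$

On $K(x,r)$ we have $\langle u,\theta-x\rangle\le r$. Each summand in $F$ therefore has mean at most $e^{-\beta r/2}\le e^{-D}$. Jensen's inequality gives $\Phi(\theta)\le(\log2)/\beta\le r/D$.

### A.3 SELECTING THE WORLDS

Let $h(z)=\sqrt{r^2+\|z\|^2}$. Call $g\in H$ a *tilt* if $\|g\|\le\kappa/4$ and $\|g\|_\infty\le B/(2r)$. For a tilt $g$, define on $K$

$$\Psi_g(\theta)=\langle g,\theta-x\rangle+\eta h(\theta-x)-\Phi(\theta).$$

Since $\eta\le\kappa/4$ and $h(z)\le r+\|z\|$, the bounds (3) give

$$\Psi_g(\theta)\le\eta r+2r-\tfrac\kappa2\|\theta-x\|,\qquad \Psi_g(x)\ge\eta r-r/D .$$

In particular $\Psi_g$ is bounded above. Choose $w=w(g)\in K$ with

$$\Psi_g(w)\ge\Psi_g(\theta)-r/D\qquad\text{for all }\theta\in K. \tag{4}$$

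Taking $\theta=x$ yields $\frac\kappa2\|w-x\|\le2r+2r/D\le3r$. Thus $w\in K(x,Rr)$.

Taking $\theta=v\in V$ and using (3) yields

$$\langle g,v-w\rangle\le\eta h(w-x)+\Phi(v)+r/D\le\eta(R+1)r+2r/D\le2\eta Rr. \tag{5}$$

### A.4 THE SELECTED WORLDS HAVE LARGE ENTROPY

Fix $v\in V$, and start from $y_0=v$. Given $y_j$, put

$$g_j=\frac{\kappa(v-y_j)}{8Rr},\qquad w_{j+1}=w(g_j),\qquad y_{j+1}=\frac{w_1+\dots+w_{j+1}}{j+1}.$$

Each $y_j$ is an average of points in $K(x,Rr)$. Hence $\|v-y_j\|\le2Rr$ and $\|v-y_j\|_\infty\le B$, so $g_j$ is a tilt. By (5),

$$\langle v-y_j,\,v-w_{j+1}\rangle\le16\eta R^2r^2/\kappa=\kappa^2r^2/32 .$$

The sums $\Sigma_j=j(v-y_j)$ obey $\Sigma_{j+1}=\Sigma_j+(v-w_{j+1})$. Therefore

$$\|\Sigma_{j+1}\|^2\le\|\Sigma_j\|^2+2j\kappa^2r^2/32+4R^2r^2 .$$

Summing up to $k=\lceil128R^2/\kappa^2\rceil$ gives

$$\|v-y_k\|^2\le\kappa^2r^2/32+4R^2r^2/k\le\kappa^2r^2/16 .$$

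Collect the points $w_1,\dots,w_k$ obtained for all $v\in V$. Let $W$ be a maximal subset of this collection with pairwise distances above $\kappa r/4$. Replacing each $w_j$ by a point of $W$ within distance $\kappa r/4$ shows that every $v\in V$ lies within $\kappa r/2$ of an average of $k$ points of $W$.

Points of $V$ are more than $\kappa r$ apart, so distinct points require distinct averages. Hence $|W|^k\ge e^D$, that is, $\log|W|\ge D/k$. The construction does not involve $\alpha$.

### A.5 THE TEST

Fix $w=w(g)\in W$. Put

$$q=g+\eta\,\frac{w-x}{h(w-x)},\qquad G=F-\bar q .$$

Then $\|q\|\le1$ and $\|q\|_\infty\le B/r$.

**Separation of means.** Let

$$J(\theta)=h(\theta-x)-h(w-x)-\langle\nabla h(w-x),\theta-w\rangle .$$

Rearranging (4) gives $\mathbb E_\theta G-\mathbb E_wG\ge\eta J(\theta)-r/D$.

The second derivative of $h$ at $z$ along any unit vector is at least $r^2/h(z)^3$. Within distance $r$ of $w-x$ we have $h\le(R+2)r$. Also, $J$ is nondecreasing along rays from $w$. Consequently, for all $\theta\in K$,

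$$\mathbb E_\theta G-\mathbb E_wG\ge\frac{\eta\min\{\|\theta-w\|,r\}^2}{2(R+2)^3r}-\frac rD. \tag{6}$$

**Concentration.** For all $\theta\in K$, all $0\le y\le3r$, and either sign,

$$P_\theta\big(\pm(G-\mathbb E_\theta G)\ge y\big)\le\exp\big(-Ny^2/(36B)\big). \tag{7}$$

In the Gaussian model, $G$ is a 2-Lipschitz function of a finite-dimensional projection of the sample mean. A $\Lambda$-Lipschitz function of a standard Gaussian vector has each tail bounded by $e^{-y^2/(2\Lambda^2)}$ (Boucheron et al., 2013, Theorem 5.6). Taking $\Lambda=2/\sqrt N$ gives (7).

In the density model, define $G^{(i)}$ by replacing $u(Z_i)$ and $q(Z_i)$ with zero throughout $G$. Regard the term $1$ in $F$ as an extra direction $u=0$. Then

$$G-G^{(i)}=\frac1\beta\log\sum_u\pi_i(u)\,e^{\beta u(Z_i)/N}-\frac{q(Z_i)}N,$$

where the probability vector $\pi_i$ does not depend on $Z_i$. If all $|y_u|\le1/2$, then $|\log\sum_u\pi(u)e^{y_u}|\le2\sum_u\pi(u)|y_u|$. Jensen's inequality gives one side, and $\log z\le z-1$ gives the other. Thus

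$$|G-G^{(i)}|\le\frac1N\Big(2\sum_u\pi_i(u)|u(Z_i)|+|q(Z_i)|\Big).$$

The right side is at most $3B/(Nr)$. Its conditional second moment, given the other observations, is at most $9B/N^2$.

Let $d_i=\mathbb E[G\mid Z_{\le i}]-\mathbb E[G\mid Z_{<i}]$. Since $G^{(i)}$ does not depend on $Z_i$, the increment $d_i$ is unchanged if $G$ is replaced by $G-G^{(i)}$. Hence

$$|d_i|\le6B/(Nr),\qquad \mathbb E[d_i^2\mid Z_{<i}]\le9B/N^2 .$$

For $|\lambda|\le Nr/(6B)$, the inequality $e^y\le1+y+y^2$ now gives $\mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{9B\lambda^2/N}$. Markov's inequality with $\lambda=\pm Ny/(18B)$ proves (7).

**Conclusion.** Set $C_1^2=26(R+2)^3/\eta$ and $y=3r\sqrt{2L/D}$. The assumption $\epsilon_0\le r$ implies $y\le3r$. Since $N\ge4BD/r^2$, the bound in (7) is at most $\alpha^2$.

If $\|\theta-w\|\ge\epsilon_0$, the first term in (6) is at least $3y$, while $r/D\le y$. The means then differ by at least $2y$. The test $\phi=\mathbf 1\{G<\mathbb E_wG+y\}$ has both required properties. ∎

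## B PROOFS OF DILUTION AND THE WINDOW THEOREM

### B.1 PROOF OF LEMMA 1

**Gaussian model.** Take $n=\lceil s^2N\rceil$ observations with mean $\bar Z$. The vector $w+s(\bar Z-w)$ has mean $\theta_s$ and coordinate variance $s^2/n\le1/N$. Add independent noise to raise the variance to $1/N$.

The conditional law of a Gaussian sample given its mean does not depend on the parameter. We can therefore generate an exact sample of size $N$ from $P_{\theta_s}$ and apply $\phi$.

**Density model.** From one observation, form the signed measure $S=s(\delta_Z-P_w)$. It has total mass zero. For every bounded measurable $\psi$,

$$\mathbb E_\theta\!\int\!\psi\,dS=P_{\theta_s}\psi-P_w\psi,\qquad \mathbb E_\theta\Big(\int\!\psi\,dS\Big)^2\le C_2s^2\operatorname{Var}_{\theta_s}\psi, \tag{8}$$

with $C_2=B^4$. Indeed, any two densities in $K$ have ratio at most $B^2$, so

$$P_\theta(\psi-P_w\psi)^2\le B^2\operatorname{Var}_w\psi\le B^4\operatorname{Var}_{\theta_s}\psi .$$

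Put $p=C_2s^2$. Suppose first that $p>1/2$. Take $N\le2pN$ observations, and replace each independently, with probability $1-s$, by a draw from $P_w$. The result is a sample from $P_{\theta_s}$, to which we apply $\phi$.

Now suppose $p\le1/2$. Let $I_1,\dots,I_N$ be independent Bernoulli$(p)$ variables, and let $S_1,\dots,S_N$ be independent copies of $S$. Define

$$M_j=P_w+\frac{I_j}pS_j,\qquad T=\int\phi\;d(M_1\otimes\dots\otimes M_N).$$

Only indices with $I_j=1$ need an observation. By (8), $\int\psi\,dM_j$ has mean $P_{\theta_s}\psi$. Its variance is at most $p^{-1}\mathbb E_\theta(\int\psi\,dS)^2\le\operatorname{Var}_{\theta_s}\psi$. Hence

$$\mathbb E_\theta\Big(\int\psi\,dM_j\Big)^2\le P_{\theta_s}\psi^2. \tag{9}$$

Condition on $M_2,\dots,M_N$ and apply (9) in the first coordinate. For each fixed value of that coordinate, repeat the argument in the remaining ones. This gives

$$\mathbb E_\theta T^2\le\mathbb E_{\theta_s}\phi^2=\mathbb E_{\theta_s}\phi .$$

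Each $M_j$ has total mass one, so $1-T$ is the integral of $1-\phi$. At $\theta=w$ we have $\theta_s=w$, and the same argument gives $\mathbb E_w(1-T)^2\le\mathbb E_w(1-\phi)$.

Set $\phi'=1$ when $\sum_jI_j\le2pN$ and $T\ge1/2$, and $\phi'=0$ otherwise. This test needs at most $2pN$ observations. The binomial Chernoff bound gives

$$P\Big(\sum_jI_j>2pN\Big)\le e^{-pN/3}\le\alpha^5 .$$

Markov's inequality for $T^2$ and $(1-T)^2$ proves both claims. ∎

### B.2 PROOF OF THEOREM 1

**A frame.** Let $V$ attain $D(x,r)$, and put $\mathcal E=\{(v-x)/r:v\in V\}$. These directions satisfy the norm bounds in Definition 1.

Suppose $\theta\in K$ and $\|\theta-x\|\ge r$. Put $e=(\theta-x)/\|\theta-x\|$. Convexity gives $x+re\in K(x,r)$. By maximality of $V$, some $u\in\mathcal E$ has $\|u-e\|\le1/2$, so $\langle u,\theta-x\rangle\ge\|\theta-x\|/2$.

Thus we have a $\frac12$-frame of size $D$. Proposition 1 supplies $W\subset K(x,12r)$, with pairwise distances above $r/8$ and $\log|W|\ge cD$.

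**Part (a).** With $c\le C_1^{-4}$, the hypothesis gives $\epsilon_0\le\epsilon\le r$. Put $s=\epsilon_0/\epsilon$. Since $4BD/r^2\le N\le5BD/r^2$, $L\le D$ and $\epsilon\le1$,

$$16L\le s^2N\le5BC_1^2\sqrt{DL}/\epsilon^2 .$$

Apply Lemma 1 to the test of Proposition 1, and certify when $\phi'=1$.

If $\theta\in K$ and $\|\theta-w\|>\epsilon$, then $\theta_s\in K$ and $\|\theta_s-w\|>\epsilon_0$. The certificate then fires with probability at most $4\alpha^2\le\alpha$. In world $w$, it fails with probability at most $4\alpha^2+\alpha^5\le\alpha$.

**Part (b).** The events $E_w=\{\|U_t-w\|\le r/16\}$ are disjoint. Apply (1) with $\theta'=x$, and then concavity of the square root:

$$\frac1{|W|}\sum_wP_w(E_w)\le e^{72Btr^2}\frac1{|W|}\sum_wP_x(E_w)^{1/2}\le e^{72Btr^2}|W|^{-1/2}.$$

For a sufficiently small $c$, this is at most $e^{-cD}$ whenever $t\le cD/r^2$. ∎

## C PROOF OF THE LOGISTIC THEOREM

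Constants in this appendix depend only on $b$. Let $\nu$ be the product of $P_X$ and the uniform law on $\{\pm1\}$. One labeled example has density

$$\theta_f(X,Y)=1+Y\tanh f(X).$$

The set $K=\{\theta_f:f\in\mathcal F\}$ belongs to the density model with $B=\max\{2,\,2b,\,(1-\tanh b)^{-1}\}$, although it need not be convex. The slope of $\tanh$ on $[-b,b]$ lies in $[\ell,1]$, so

$$\ell\|f-f'\|\le\|\theta_f-\theta_{f'}\|\le\|f-f'\|. \tag{10}$$

### C.1 A FRAME

Let $V_0\subset\mathcal F(f_0,r)$ be a set attaining $D$. Put $x=\theta_{f_0}$ and $\kappa=\ell^2/2$. Take $V=\{\theta_v:v\in V_0\}$, and the directions

$$u_v(X,Y)=Y\,\frac{v(X)-f_0(X)}r,\qquad v\in V_0 .$$

The first frame condition follows from (10). The directions satisfy $\|u_v\|\le1$ and $\|u_v\|_\infty\le2b/r\le B/r$.

Suppose $\|\theta_f-x\|\ge r$. Then $\|f-f_0\|\ge r$. With $e=(f-f_0)/\|f-f_0\|$, convexity gives $f_0+re\in\mathcal F$. By maximality of $V_0$, some $v\in V_0$ has $\|u_v-Ye\|\le\ell/2$. Also,

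$$\langle Ye,\theta_f-x\rangle=\mathbb E\big[e\,(\tanh f-\tanh f_0)\big]\ge\ell\|f-f_0\|\ge\ell\|\theta_f-x\| .$$

Hence $\langle u_v,\theta_f-x\rangle\ge\frac\ell2\|\theta_f-x\|\ge\kappa\|\theta_f-x\|$.

Proposition 1 now applies. Let $W\subset\mathcal F$ be the functions corresponding to its output. By (10), they lie in $\mathcal F(f_0,Cr)$ and have pairwise distances above $\ell^2r/8$.

### C.2 THE QUERY POLICY

Put $k_0=\lceil2/\ell\rceil$ and $\gamma=(1-\ell/2)^{1/4}$. The policy collects independent *batches*. For each batch it draws $X\sim P_X$ and, independently, an integer $J\ge0$ with $P(J=j)=(1-\gamma)\gamma^j$. It then requests $J+1$ blocks of $k_0$ labels at $X$.

Given $X$ and $J$, the block means $\bar Y_1,\bar Y_2,\dots$ are independent with mean $\tanh f(X)$. Their second moments are at most $\tanh^2b+1/k_0\le\gamma^4$.

### C.3 CERTIFICATION

Fix $w\in W$, and let $\phi$ be its test from Proposition 1. Put $s=\epsilon_0/(\ell\epsilon)$. The hypothesis of (a), with small $c$, gives $s\le1$. As in Appendix B.2, $16L\le s^2N\le C\sqrt{DL}/\epsilon^2$.

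Write $f_s=(1-s)w+sf\in\mathcal F$. If $\|f-w\|>\epsilon$, then (10) places both $\theta_f$ and $\theta_{f_s}$ at distance more than $\epsilon_0$ from $\theta_w$.

We construct from one batch a signed measure that satisfies (8). Given $X$, consider

$$\zeta(z)=\tanh\big((1-s)w(X)+s\operatorname{artanh}z\big)-\tanh w(X).$$

For $|z|<1$, the argument of $\tanh$ lies in the strip $|\operatorname{Im}|\le\pi/4$, where $|\tanh'|\le2$. So $\zeta(z)=\sum_{j\ge0}c_jz^j$ is analytic on the unit disk. On the circle $|z|=\gamma$ it satisfies $|\zeta|\le2s(b+\operatorname{artanh}\gamma)$. Cauchy's estimate gives $|c_j|\le Cs\gamma^{-j}$. Define

$$\xi=\frac{c_J\,\bar Y_1\cdots\bar Y_J}{(1-\gamma)\gamma^J}.$$

Then

$$\mathbb E[\xi^2\mid X]\le\sum_{j\ge0}\frac{C^2s^2\gamma^{-2j}\gamma^{4j}}{(1-\gamma)\gamma^j}=\frac{C^2s^2}{(1-\gamma)^2},$$

and

$$\mathbb E[\xi\mid X]=\zeta(\tanh f(X))=\tanh f_s(X)-\tanh w(X).$$

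Set $S=\frac\xi2(\delta_{(X,1)}-\delta_{(X,-1)})$, which has total mass zero. For bounded $\psi$, we have $\int\psi\,dS=\xi\,\psi_1(X)$, where $\psi_1=(\psi(\cdot,1)-\psi(\cdot,-1))/2$. Its mean is $\int\psi\,(\theta_{f_s}-\theta_w)\,d\nu$. Moreover,

$$\mathbb E\psi_1(X)^2\le\operatorname{Var}_\nu\psi\le B\operatorname{Var}_{\theta_{f_s}}\psi .$$

Thus (8) holds with $\theta_{f_s}$ in place of $\theta_s$ and some constant $C_2\ge1$.

Put $p=C_2s^2$. If $p\le1/2$, the signed-measure argument of Appendix B.1 applies, since it used only (8) and the zero mass of $S$. If $p>1/2$, apply $\phi$ directly to the first labeled example in each of $N$ batches. In both cases $n=\lceil2pN\rceil$ batches suffice. The level is at most $4\alpha^2$, and the failure probability at $w$ is at most $4\alpha^2+\alpha^5$.

Batch lengths have a finite exponential moment. For a large enough $C$, the first $n$ batches therefore end by time $Cn$, except with probability $e^{-n}\le\alpha^{32}$. On that exceptional event we do not certify. Since $4\alpha^2+\alpha^5+\alpha^{32}\le\alpha$, part (a) follows.

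### C.4 LEARNING

At most $t$ batches have begun by time $t$. Give the fallback the first $t$ batches in full. Let $\Lambda$ be the likelihood ratio of one batch under $f$ against $f_0$, and put $d(X)=f(X)-f_0(X)$.

The $\chi^2$ divergence of one label at $X$ is at most $Bd(X)^2$. For $0<\lambda\le1$, Jensen's inequality applied to each label gives

$$\mathbb E_{f_0}[\Lambda^{1+\lambda}\mid X,J]\le\exp\big(\lambda Bk_0(J+1)\,d(X)^2\big).$$

Fix $\lambda$ so that $4b^2\lambda Bk_0\le\frac12\log(1/\gamma)$. The function $y\mapsto\mathbb Ee^{\lambda Bk_0(J+1)y}$ is then finite and convex on $[0,4b^2]$, and equals one at zero. It is therefore at most $1+Cy$ on this interval. Hence

$$\mathbb E_{f_0}\Lambda^{1+\lambda}\le e^{C\|f-f_0\|^2}.$$

The events $E_w=\{\|U_t-w\|\le\ell^2r/16\}$ are disjoint. Hölder's inequality gives $P_w(E_w)\le P_{f_0}(E_w)^{\lambda/(1+\lambda)}e^{Ctr^2}$. By concavity, the average over $W$ is at most $|W|^{-\lambda/(1+\lambda)}e^{Ctr^2}$. Since $\log|W|\ge cD$, part (b) follows. ∎

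## D PROOFS FOR THE CLOSURE OF THE WINDOW

*Proof of Lemma 2.* Let $\mathcal N$ be a maximal subset of $K$ with pairwise distances above $\rho/8$. Let $U_t$ maximize $\sum_{i\le t}(2v(Z_i)-\|v\|^2)$ over $v\in\mathcal N$. A maximizer exists, because $\mathcal N$ is either finite or a separated subset of $\mathbb R^p$.

Fix $v_0\in\mathcal N$ with $\|v_0-\theta\|\le\rho/8$. Suppose $U_t=v$ and $\|v-\theta\|\ge\rho$. Then $u=v-v_0$ has $\|u\|>\rho/2$, and

$$\|v-\theta\|^2-\|v_0-\theta\|^2\ge\|u\|^2-\|u\|\rho/4\ge\|u\|^2/2 .$$

Comparing the objective at $v$ and $v_0$ gives $\sum_{i\le t}X_i\ge t\|u\|^2/4$, where $X_i=u(Z_i)-\langle u,\theta\rangle$.

Put $\lambda=1/(8B)$. By (2), $\exp(\lambda\sum_{i\le t}X_i-B\lambda^2t\|u\|^2)$ is a nonnegative supermartingale. On the event just described, it is at least $e^{t\|u\|^2/(64B)}$. Ville's inequality gives

$$P_\theta(\exists t\ge n:U_t=v)\le e^{-n\|u\|^2/(64B)} .$$

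Write $D=D(\rho/8)$. For $R'\ge\rho/8$, each set $K(z,R')$ with $z\in K$ is covered by $e^D$ sets $K(z',R'/2)$ with $z'\in K$. Iterating down to radius $\rho/16$ shows that at most $e^{(j+4)D}$ points of $\mathcal N$ lie within $2^j\rho$ of $v_0$.

Sum over the shells $2^{j-1}\rho<\|u\|\le2^j\rho$ for $j\ge0$. Since $y\ge4D$, the total is at most

$$\sum_{j\ge0}e^{(j+4)D-2\cdot4^jy}\le\sum_{j\ge0}e^{-4^jy}.$$

This is at most $3e^{-y}$ for $y\ge1$. For $y<1$ the claim is trivial. ∎

*Proof of Theorem 3.* The event $\Delta_t\ge\rho^2$ implies $\|U_t-\theta\|\ge\rho$. If $\|\theta-a\|>\epsilon$, the probability in question is at most $\alpha$. If all of $K$ lies within $\epsilon$ of $a$, then $\|U_t-\theta\|\le2\epsilon<\rho$ and the probability is zero.

In the remaining case, convexity provides $\theta'\in K$ with $\epsilon<\|\theta'-a\|\le2\epsilon$. Then $\|\theta'-\theta\|\le3\epsilon$. Put $n=\lceil L/(18B\epsilon^2)\rceil$. By (1),

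$$P_\theta(\tau_C<n)\le\alpha^{1/2}e^{9B(n-1)\epsilon^2/2}\le\alpha^{1/4}.$$

In Lemma 2 we have $y\ge L\rho^2/(9216B^2\epsilon^2)$. This is at least $4D(\rho/8)$ by hypothesis, and at least $cL$ because $\rho>2\epsilon$. Times $t\ge n$ therefore contribute at most $3\alpha^c$. ∎

*Proof of Corollary 1.* For the first claim, take $r=48\epsilon$ and a point $x$ attaining $D=D(r)$. For small enough $c$, the condition $L\le cD$ ensures the hypotheses of Theorem 1. It also places the certification time below the time limit in (b), and makes the bound in (b) at most $\alpha$.

Deploy at the certification time. For each fallback, some $w\in W$ then has certified advice with gain at least $(r/16)^2=9\epsilon^2$, with probability at least $1-2\alpha$.

The second claim is Theorem 3 with $\rho=3\epsilon$, since $D(3\epsilon/8)\le D(\epsilon/3)$. ∎

## E PROOF OF THE THREE CHECKS

*Part (i).* The entropy bound is the volume bound. Suppose $w$ is certifiable by time $n$. Mix uniformly over the harmful worlds $w+2\epsilon\sigma/\sqrt p$, where $\sigma\in\{\pm1\}^p$.

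Put $\mu^2=4n\epsilon^2/p$, and let $\omega$ be standard normal. Using $\log\cosh z\ge z^2/2-z^4/12$, the relative entropy of $P_w^{\otimes n}$ with respect to the mixture is

$$p\big(\mu^2/2-\mathbb E\log\cosh(\mu\omega)\big)\le p\mu^4/4=4n^2\epsilon^4/p .$$

The certificate fires by time $n$ with probability at least $4/5$ under $w$, and at most $\alpha$ under the mixture. By data processing, the relative entropy is at least $\frac45L-\log2\ge L/3$. Rearranging gives the claim.

*Parts (ii) and (iii).* In both cases the world in question has $p$ harmful neighbors at orthogonal displacements of length $r$. With $n$ observations, their uniform mixture has $\chi^2$ divergence $(e^{nr^2}-1)/p$ from that world. For $n\le(\log p)/r^2$, the total variation distance is therefore below $1/2$. A certificate would require it to be at least $1-2\alpha\ge3/5$.

In (ii), sampling vertices independently shows that every point of $K$ lies within $r/4$ of an average of 16 vertices. Hence $D(0,r)\le16\log(2p)$.

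In (iii), $K(x,r)$ consists of $x$ and its $p$ neighbors, which gives the entropy. Rounding the sample mean errs with probability at most $pe^{-tr^2/8}$. This is at most $1/p$ once $t\ge16(\log p)/r^2$. ∎
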